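\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\den}[2]{\langle\!\langle #2\rangle\!\rangle^{\mathbf{#1}}}
\newcommand{\eqv}[1]{\equiv_{\mathbf{#1}}}
\newcommand{\State}{\mathsf{State}}
\newcommand{\EVS}{\mathit{EVS}}
\newcommand{\dv}{{\uparrow}}
\newcommand{\while}[2]{\mathsf{while}\ #1\ \mathsf{do}\ #2}
\newcommand{\ite}[3]{\mathsf{if}\ #1\ \mathsf{then}\ #2\ \mathsf{else}\ #3}

\title{Replay and Rotation: A Short Proof of the\\ Vector-State Theorem for Sets of Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim, Nagy, Reps, and D'Antoni proved that, for inductively defined sets of deterministic while-programs, the vector-state semantics is the coarsest compositional semantics that determines the possible outputs on each single input. We give a shorter proof. Compositionality follows from one argument for all constructors: a terminating run calls its operands finitely often, so it can be replayed with any operands that answer those calls alike. Coarseness follows from a counting loop that rotates $n$ copies of the variables, which turns a vector of $n$ states into a single state. The replay argument also extends to the divergence-aware version of the theorem, where it replaces a case analysis of finite and infinite loop traces.
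\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the information that one must keep about a set of programs in order to reason about the larger programs built from it.

\begin{example}[Two Sets That a Loop Tells Apart]\label{ex:intro}
Let $\mathit{inc}$ be $x:=x+1$, let $\mathit{dec}$ be $x:=x-1$, and put
\begin{align*}
S &= \{\mathit{inc},\ \mathit{dec}\},\\
S' &= \{\ite{x==0}{\mathit{inc}}{\mathit{dec}},\ \ \ite{x==0}{\mathit{dec}}{\mathit{inc}}\}.
\end{align*}
On every input $x$, both sets have the outputs $x+1$ and $x-1$. Now use a member of either set as the body of a loop that iterates twice, starting from $x=0$. The possible results are $2$ and $-2$ for $S$, but only $0$ for $S'$.
\end{example}

\paragraph{The Vector-State Theorem.}
The \emph{program-agnostic} semantics $\den{a}{\cdot}$ records the possible outputs of a set on each input. Example~\ref{ex:intro} shows that it is not compositional, a fact due to Kim et al.~\cite[Theorem 17]{knrd}. Their remedy is the \emph{vector-state} semantics $\den{v}{\cdot}$, which records what one member of the set can do on a finite list of inputs. On the list $[0,1]$, for instance, $S$ yields $[1,2]$ and $[-1,0]$, while $S'$ yields $[1,0]$ and $[-1,2]$. Their main result~\cite[Theorems 21 and 22]{knrd} is the following.

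\begin{center}
\fbox{\parbox{0.92\linewidth}{\itshape On inductively defined sets of deterministic while-programs, $\den{v}{\cdot}$ is compositional, and it is the coarsest compositional semantics that determines $\den{a}{\cdot}$.}}
\end{center}

\paragraph{The Original Proof.}
The only earlier proof we know of is in~\cite[Appendices A.1 and A.2]{knrd}. For compositionality, it builds an operator on denotations for each constructor. The operator for conditionals filters a vector into two parts and interleaves the results. The operator for loops guesses traces and checks them, first for one input and then, by concatenation, for many. For coarseness, the proof builds a test loop for each pair of an input vector and an output vector. That loop looks up entries of both vectors, compares results, and exits on a mismatch.

\paragraph{Two Observations.}
First, the operators need not be built one at a time. They exist as soon as operands with equal denotations are interchangeable, and this holds for the same reason at every constructor. Second, outputs need not be tested. A vector of states is a state with more variables, and a counting loop can pass each block of variables through the program in turn.

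\paragraph{Contributions.}
The theorems below are those of Kim et al.; our contribution is to their proofs. We use no result of~\cite{knrd}.
\begin{itemize}
\item We prove that $\den{v}{\cdot}$ is compositional in one paragraph, with no case distinction among constructors (\S\ref{sec:replay}).
\item We prove that it is coarsest with one loop for each vector length. Apart from the program under study, the loop contains only a counter and assignments between variables (\S\ref{sec:rotate}).
\item We also prove both halves of the divergence-aware version (\S\ref{sec:div}). Compositionality again needs no separate treatment of loops or conditionals. For coarseness in this version we keep the test loop of Kim et al.\ and shorten its analysis.
\end{itemize}
\S\ref{sec:prelim} gives the definitions, and \S\ref{sec:related} traces the ideas to earlier work. Appendix~\ref{app:proofs} contains the proofs for \S\ref{sec:div}, and Appendix~\ref{app:conv} matches our conventions with those of~\cite{knrd}. We do not revisit the Hoare-style logics of that paper.

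\section{Sets of Programs and Their Semantics}\label{sec:prelim}

We recall the setting of~\cite{knrd}: the language (\S\ref{sec:lang}), the two semantics (\S\ref{sec:sem}), and the notions used to compare them (\S\ref{sec:gran}).

\subsection{Programs and Runs}\label{sec:lang}

A \emph{program} is a term of one of the following three types, where $x$ ranges over a countably infinite supply of variables:
\[
\begin{array}{lcl}
s &::=& x:=e \mid s;s \mid \ite{b}{s}{s} \mid \while{b}{s}\\
e &::=& x \mid 0 \mid 1 \mid e+e \mid e-e\\
b &::=& \mathsf{t} \mid \mathsf{f} \mid \neg b \mid b\wedge b \mid e<e \mid e==e
\end{array}
\]
A \emph{state} $\sigma\in\State$ gives an integer value to each variable. It also has an integer register and a Boolean register, which programs cannot name and in which expressions leave their values. We write $c(\sigma)$ for the \emph{outcome} of program $c$ on $\sigma$. It is a state, or $\dv$ if $c$ diverges.

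The outcome of a program $\alpha(c_1,\dots,c_n)$ with top constructor $\alpha$ is defined by a \emph{run}, which \emph{calls} the operands $c_i$ in the usual way:
\begin{itemize}
\item An expression calls its operands, if any, on $\sigma$, and returns $\sigma$ with its own value in the register of its type.
\item $x:=e$ calls $e$ on $\sigma$, and returns $\sigma$ with $x$ set to the value obtained.
\item $s_1;s_2$ calls $s_1$ on $\sigma$, then calls $s_2$ on the outcome, and returns the result.
\item A conditional calls its guard on $\sigma$, then calls the selected branch on $\sigma$, and returns the result.
\item A loop calls its guard on $\sigma$, and returns $\sigma$ if the value is false. Otherwise it calls its body on $\sigma$, takes the outcome as the new $\sigma$, and repeats.
\end{itemize}
A run diverges if one of its calls diverges or if it makes infinitely many calls. We use two properties of these rules.

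\begin{description}
\item[Replay.] The next action of a run depends only on $\alpha$, the input, and the outcomes of earlier calls. So if the operands are replaced by others, the run is unchanged up to the first call whose outcome differs.
\item[Frame.] A program reads only the variables that occur in it. A statement changes only those variables, and an expression changes only its register.
\end{description}
For a tuple $X$ of variables, $\sigma[X]$ is the tuple of their values. By Frame, a statement $s$ whose variables lie in $X$ acts on such tuples $a$, and we write $s(a)$ for the result.

\subsection{Program-Agnostic and Vector-State Semantics}\label{sec:sem}

A set of programs of one type is \emph{inductively defined} if it is the language of a regular tree grammar over the constructors above. From now on, \emph{set of programs} means such a set. Constructors act on sets by
\[
\alpha(C_1,\dots,C_n)=\{\alpha(c_1,\dots,c_n)\mid c_i\in C_i\}.
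\]
We need only three facts about these sets: each mentions finitely many variables, singletons are among them, and they are closed under constructors and finite unions. Hence all our definitions and proofs also work, unchanged, for the class of all sets that mention finitely many variables.

For a sequence $v=[v_1,v_2,\dots]$ of states, let $c(v)$ be $[c(v_1),c(v_2),\dots]$, cut off after the first $\dv$ if there is one. The set $\State^*$ of finite sequences includes the empty one.

\begin{definition}[The Two Semantics]
For $P\subseteq\State$ and $V\subseteq\State^*$,
\begin{align*}
\den{a}{C}(P)&=\{c(\sigma)\mid c\in C,\ \sigma\in P\}\cap\State,\\
\den{v}{C}(V)&=\{c(v)\mid c\in C,\ v\in V\}\cap\State^*.
\end{align*}
\end{definition}
Both are determined by their values on singletons, whose braces we omit.

\subsection{Granularity and Compositionality}\label{sec:gran}

A \emph{semantics} $\den{A}{\cdot}$ consists of one map for each type, sending sets of programs to arbitrary objects. For sets of the same type, $C\eqv{A}D$ means $\den{A}{C}=\den{A}{D}$.

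\begin{definition}[Granularity]
We write $\den{B}{\cdot}\preceq\den{A}{\cdot}$, and call $\den{B}{\cdot}$ \emph{coarser}, if $\den{B}{C}$ is a function of $\den{A}{C}$. Equivalently, $C\eqv{A}D$ implies $C\eqv{B}D$.
\end{definition}

\begin{definition}[Compositionality]\label{def:comp}
A semantics $\den{A}{\cdot}$ is \emph{compositional} if there are functions $f_\cup$ and $f_\alpha$, one for each constructor $\alpha$, such that whenever $C=\bigcup_{i=1}^{k}\alpha_i(C_{i,1},\dots,C_{i,n_i})$,
\[
\den{A}{C}=f_\cup(r_1,\dots,r_k),\qquad\text{where } r_i=f_{\alpha_i}\bigl(\den{A}{C_{i,1}},\dots,\den{A}{C_{i,n_i}}\bigr).
\]
\end{definition}
Such a union is exactly the language of a nonterminal with $k$ productions, which is how~\cite{knrd} phrases the definition.

A \emph{context} $K$ is a program with exactly one hole $\Box$. We write $K[c]$ for the result of filling the hole with $c$, and put $K[C]=\{K[c]\mid c\in C\}$. The next lemma is the standard link between compositionality and substitution.

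\begin{lemma}[Substitution]\label{lem:subst}
\textup{(i)} If constructors and finite unions preserve $\eqv{A}$, then $\den{A}{\cdot}$ is compositional.
\textup{(ii)} If $\den{A}{\cdot}$ is compositional and $C\eqv{A}D$, then $K[C]\eqv{A}K[D]$ for every context $K$ with a hole of their type.
\end{lemma}
\begin{proof}
(i) Put $f_\alpha(\den{A}{C_1},\dots,\den{A}{C_n})=\den{A}{\alpha(C_1,\dots,C_n)}$, and likewise for $f_\cup$. The hypothesis says that these functions are well defined. (ii) Apply Definition~\ref{def:comp} with $k=1$ at each constructor on the path from the hole to the root, with singletons as the other operands.
\end{proof}

\section{Compositionality by Replay}\label{sec:replay}

We begin with an example of the idea, writing each state as its value of $x$.

\begin{example}[Replaying a Loop]
On the vector $[0,1]$, the loop $\while{x<1+1}{\mathit{inc}}$ calls its body on $[0,1,1]$ and receives $[1,2,2]$. Any other body that maps $[0,1,1]$ to $[1,2,2]$ produces the same runs. Whether a set contains such a body is exactly what $\den{v}{\cdot}$ records.
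\end{example}

\begin{theorem}[$\den{v}{\cdot}$ Is Compositional]\label{thm:comp}
On inductively defined sets of programs, $\den{v}{\cdot}$ is compositional.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:subst}(i). Unions preserve $\eqv{v}$, because the denotation of a union is the pointwise union of the denotations.

Let $C_i\eqv{v}D_i$ for $i=1,\dots,n$, and suppose that $\alpha(c_1,\dots,c_n)$, with $c_i\in C_i$, maps $v$ to $u\in\State^*$. Its runs on the entries of $v$ terminate, so together they make finitely many calls, all terminating. Let $w_i\in\State^*$ list the states on which the $i$th operand is called. Then
\[
c_i(w_i)\in\den{v}{C_i}(w_i)=\den{v}{D_i}(w_i),
\]
so some $d_i\in D_i$ has $d_i(w_i)=c_i(w_i)$. By Replay, $\alpha(d_1,\dots,d_n)$ also maps $v$ to $u$. By symmetry, $\alpha(C_1,\dots,C_n)\eqv{v}\alpha(D_1,\dots,D_n)$.
\end{proof}

\paragraph{An Explicit Formula.}
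The proof also describes the operators. Call a finite partial function on states a \emph{table} of $C$ if some member of $C$ extends it. The tables of $C$ can be read from $\den{v}{C}$. Allow tables as operands, with a call outside the domain diverging. Then, for every constructor,
\[
\den{v}{\alpha(C_1,\dots,C_n)}(v)=\{\alpha(F_1,\dots,F_n)(v)\mid F_i\text{ is a table of }C_i\}\cap\State^*.
\]
Both inclusions are instances of Replay. For $\subseteq$, restrict each $c_i$ to the entries of $w_i$. For $\supseteq$, replace each $F_i$ by a member of $C_i$ that extends it.

\section{Coarseness by Rotation}\label{sec:rotate}

To recover $\den{v}{C}$ from single-input behavior, we want a context that runs one member of $C$ on several inputs. Writing $C$ several times does not work, because each occurrence chooses its own member. We therefore write $C$ once and bring the inputs to it.

\begin{example}[Rotating Two Inputs]
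Let $s$ mention only $x$. Two iterations of the body $x:=x_1;\ s;\ x_1:=x_2;\ x_2:=x$ change the pair $(x_1,x_2)$ as follows:
\[
(a_1,a_2)\ \longmapsto\ (a_2,s(a_1))\ \longmapsto\ (s(a_1),s(a_2)).
\]
\end{example}

\begin{theorem}[$\den{v}{\cdot}$ Is Coarsest]\label{thm:coarse}
On inductively defined sets of programs, if $\den{A}{\cdot}$ is compositional and $\den{a}{\cdot}\preceq\den{A}{\cdot}$, then $\den{a}{\cdot}\preceq\den{v}{\cdot}\preceq\den{A}{\cdot}$.
\end{theorem}
\begin{proof}
Vectors of length one give $\den{a}{\cdot}\preceq\den{v}{\cdot}$. For the other relation, let $C\eqv{A}D$. We must show $C\eqv{v}D$.

We may assume that $C$ and $D$ are sets of statements. Otherwise, place them in the context $y:=\Box$ or $\ite{\Box}{y:=1}{y:=0}$. This preserves $\eqv{A}$ by Lemma~\ref{lem:subst}(ii). The resulting statements always terminate, and two of them agree on a state exactly when their expressions do.

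Let the tuple $X$ list the variables of $C\cup D$, and fix $n\ge0$. Take a fresh variable $j$ and fresh disjoint tuples $X_1,\dots,X_n$ of the same length as $X$, and let $X_{n+1}$ stand for $X$. With tuples assigned one component at a time, define the context
\[
R_n\ =\ j:=n;\ \while{0<j}{\bigl(X:=X_1;\ \Box;\ X_1:=X_2;\ \dots;\ X_n:=X_{n+1};\ j:=j-1\bigr)}.
\]
One iteration of $R_n[s]$ changes the contents of $(X_1,\dots,X_n)$ from $(a_1,\dots,a_n)$ to $(a_2,\dots,a_n,s(a_1))$. So $R_n[s]$ changes them to $(s(a_1),\dots,s(a_n))$, and terminates exactly when every $s(a_i)$ does.

Suppose that $c\in C$ terminates on every entry of $v=[v_1,\dots,v_n]$. Choose $\sigma$ with $\sigma[X_i]=v_i[X]$ for $i=1,\dots,n$. Lemma~\ref{lem:subst}(ii) gives $R_n[C]\eqv{A}R_n[D]$, and hence $R_n[C]\eqv{a}R_n[D]$. So some $d\in D$ has $R_n[d](\sigma)=R_n[c](\sigma)$. Thus $d(v_i)$ and $c(v_i)$ agree on $X$ for every $i$, and $d(v)=c(v)$ by Frame. By symmetry, $C\eqv{v}D$.
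\end{proof}

Theorems~\ref{thm:comp} and~\ref{thm:coarse} together are the vector-state theorem.

\section{Vector States with Divergence}\label{sec:div}

Kim et al.\ also prove a version of the theorem in which divergence is observable~\cite[\S5.3 and Appendix D]{knrd}. We give its definitions in terms of an order on vectors, which lets the replay argument carry over.

Put $c(\dv)=\dv$. The set $\EVS$ of \emph{extended vector states} consists of the finite sequences of states, the finite sequences of states followed by one $\dv$, and the infinite sequences $v$ of states for which $(i,x)\mapsto v_i[x]$ is computable. Call a sequence \emph{unfinished} if it is infinite or ends in $\dv$. Write $u'\le u$ if
\[
u'=u,\qquad\text{or}\qquad u\text{ is unfinished and }u'=w\dv\text{ for some prefix }w\in\State^*\text{ of }u.
\]
This is a partial order. The operation $\mathit{reduce}$ of~\cite{knrd} keeps the minimal elements of a set.

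\begin{definition}[The Divergence-Aware Semantics]
For $P\subseteq\State\cup\{\dv\}$ and $V\subseteq\EVS$,
\begin{align*}
\den{at}{C}(P)&=\{c(\sigma)\mid c\in C,\ \sigma\in P\},\\
\den{vt}{C}(V)&=\mathit{reduce}\,\{c(v)\mid c\in C,\ v\in V\}.
\end{align*}
\end{definition}

\begin{theorem}[$\den{vt}{\cdot}$ Is Compositional]\label{thm:compt}
On inductively defined sets of programs, $\den{vt}{\cdot}$ is compositional.
\end{theorem}

The proof follows that of Theorem~\ref{thm:comp}, with $d_i(w_i)\le c_i(w_i)$ in place of equality. A replayed computation can now depart from the original, but only by diverging, and only if the original never ends.

\begin{theorem}[$\den{vt}{\cdot}$ Is Coarsest]\label{thm:coarset}
On inductively defined sets of programs, if $\den{A}{\cdot}$ is compositional and $\den{at}{\cdot}\preceq\den{A}{\cdot}$, then $\den{at}{\cdot}\preceq\den{vt}{\cdot}\preceq\den{A}{\cdot}$.
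\end{theorem}

Theorem~\ref{thm:coarse} accounts for the outputs in $\State^*$. For an unfinished output $u$ on input $v$, a test loop around $s$ diverges exactly when $s(v)\le u$. Both theorems are proved in full in Appendix~\ref{app:proofs}.

\section{Related Work}\label{sec:related}

\paragraph{Semantics and Logics for Sets of Programs.}
Vector states appear in Unrealizability Logic~\cite{ul,aul}, where they keep several examples synchronized. Kim et al.~\cite{knrd} identified their role in compositionality, and the definitions and theorems of this paper come from that work. Two of its proof ideas survive here. Its operator for loops already queries the guard and the body on the states of a trace; replay applies that idea to all constructors at once, and records the trace instead of guessing it. The plan of proving coarseness by placing a set inside a loop is also theirs, as are the two contexts for expressions and the test loop of Appendix~\ref{app:coarse}.

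\paragraph{Full Abstraction and Coarsest Congruences.}
The vector-state theorem is a full-abstraction result in the sense of Milner~\cite{milner} and Plotkin~\cite{plotkin}. We follow the customary plan for such results: show that the equivalence is a congruence, then exhibit contexts that separate inequivalent objects. The fact that a terminating computation depends on finitely many answers is the use principle of computability theory~\cite{soare}, known in semantics as continuity. Coarsest congruences that respect divergence or liveness are known for process algebras~\cite{pv,glabbeek}. Our order $\le$ plays the part of the closure under divergence used in CSP and in~\cite{glabbeek}, and comparing sets by their upward closures is due to Smyth~\cite{smyth}.

\paragraph{Self-Composition.}
Barthe, D'Argenio, and Rezk~\cite{bdr} reduce a property of two runs to a property of one run by composing a program with a renamed copy of itself; see also~\cite{ta}. The context $R_n$ takes from self-composition the idea of keeping one block of variables for each run. It differs in never copying the program, which is why it applies to sets.

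\section{Conclusion}

Each half of the vector-state theorem has a short explanation. Vectors suffice because the calls that a terminating run makes to an operand form a finite vector. Vectors are necessary because a loop can treat a finite vector as a single state.

\begin{thebibliography}{99}
\bibitem{bdr} G.~Barthe, P.~R. D'Argenio, and T.~Rezk. Secure information flow by self-composition. In \emph{CSFW}, 2004.
\bibitem{glabbeek} R.~van Glabbeek. The coarsest precongruences respecting safety and liveness properties. arXiv:1007.5491, 2010.
\bibitem{ul} J.~Kim, L.~D'Antoni, and T.~Reps. Unrealizability logic. \emph{Proc. ACM Program. Lang.} 7 (POPL), 2023. arXiv:2211.07117.
\bibitem{knrd} J.~Kim, S.~Nagy, T.~Reps, and L.~D'Antoni. Semantics of sets of programs. \emph{Proc. ACM Program. Lang.} 9 (OOPSLA1), 2025. Numbering follows the extended version, arXiv:2410.16102.
\bibitem{milner} R.~Milner. Fully abstract models of typed $\lambda$-calculi. \emph{Theoret. Comput. Sci.} 4, 1977.
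\bibitem{aul} S.~Nagy, J.~Kim, T.~Reps, and L.~D'Antoni. Automating unrealizability logic: Hoare-style proof synthesis for infinite sets of programs. \emph{Proc. ACM Program. Lang.} 8 (OOPSLA2), 2024. arXiv:2401.13244.
\bibitem{plotkin} G.~D. Plotkin. LCF considered as a programming language. \emph{Theoret. Comput. Sci.} 5, 1977.
\bibitem{pv} A.~Puhakka and A.~Valmari. Weakest-congruence results for livelock-preserving equivalences. In \emph{CONCUR}, 1999.
\bibitem{ss} J.~C. Shepherdson and H.~E. Sturgis. Computability of recursive functions. \emph{J. ACM} 10, 1963.
\bibitem{smyth} M.~B. Smyth. Power domains. \emph{J. Comput. System Sci.} 16, 1978.
\bibitem{soare} R.~I. Soare. \emph{Recursively Enumerable Sets and Degrees}. Springer, 1987.
\bibitem{ta} T.~Terauchi and A.~Aiken. Secure information flow as a safety problem. In \emph{SAS}, 2005.
\end{thebibliography}

\appendix

\section{Proofs for \S\ref{sec:div}}\label{app:proofs}

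We first remove $\mathit{reduce}$ from the problem.

\begin{lemma}[Comparing Sets Without Reduction]\label{lem:order}
$C\eqv{vt}D$ holds if and only if, for every $v\in\EVS$ that does not end in $\dv$ and every program $c$ in either set, the other set contains a program $d$ with $d(v)\le c(v)$.
\end{lemma}
\begin{proof}
If $u'<u$, then $u'$ is finite and shorter than $u$. So every element of a set of vectors lies above a minimal one. It follows that two sets have the same minimal elements exactly when each element of either lies above an element of the other. This gives the stated condition with $v$ ranging over all of $\EVS$.

Inputs ending in $\dv$ add nothing. Indeed, let $v\in\State^*$ and $d(v)\le c(v)$. Either the two outputs are equal, or both already end in $\dv$. In both cases $d(v\dv)\le c(v\dv)$.
\end{proof}

The definition of $\le$ also gives the following fact, for any sequence $w$ of states:
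\begin{equation}\label{eq:first}
\parbox{0.84\linewidth}{$d(w)<c(w)$ if and only if $c(w)$ is unfinished, the two outputs differ, and $d(w)$ has $\dv$ at the first position where they differ.}
\end{equation}

\subsection{Compositionality with Divergence}

\begin{proof}[Proof of Theorem~\ref{thm:compt}]
We apply Lemma~\ref{lem:subst}(i). Unions preserve the condition of Lemma~\ref{lem:order}. For constructors, let $C_i\eqv{vt}D_i$, let $p=\alpha(c_1,\dots,c_n)$ with $c_i\in C_i$, and let $v\in\EVS$ not end in $\dv$. Run $p$ on $v_1,v_2,\dots$ in turn, as one computation that never gets past a diverging run. Let $w_i$ be the finite or infinite list of states on which the $i$th operand is called.

We claim that some $d_i\in D_i$ has $d_i(w_i)\le c_i(w_i)$. Let $X$ list the finitely many variables of $p$ and of $D_1,\dots,D_n$. The values of $X$ along $v$ are computable, so by simulating the computation we can compute the values of $X$ along $w_i$. Setting every other variable to $0$, and both registers to fixed values, therefore turns $w_i$ into a member $w_i'$ of $\EVS$. Lemma~\ref{lem:order} gives $d_i\in D_i$ with $d_i(w_i')\le c_i(w_i')$. By Frame, whether $c_i$ or $d_i$ diverges on a state, and whether they agree on it, depend only on the values of $X$. So the claim follows from~\eqref{eq:first}.

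Now replay the computation with $q=\alpha(d_1,\dots,d_n)$. If no call has a different outcome, then $q(v)=p(v)$. Otherwise, let the first such call be to operand $i$, during the run on $v_k$. By~\eqref{eq:first}, $d_i$ diverges at this call, so
\[
q(v)=[p(v_1),\dots,p(v_{k-1}),\dv].
\]
Also by~\eqref{eq:first}, $c_i(w_i)$ is unfinished. So the computation of $p$ contains a diverging call or infinitely many calls, and $p(v)$ is unfinished. In both cases $q(v)\le p(v)$. By symmetry and Lemma~\ref{lem:order}, $\alpha(C_1,\dots,C_n)\eqv{vt}\alpha(D_1,\dots,D_n)$.
\end{proof}

\subsection{Coarseness with Divergence}\label{app:coarse}

Like the proof in~\cite{knrd}, this proof uses the Turing completeness of the language, in the following form. For every total computable $g:\mathbb{Z}^k\to\mathbb{Z}^m$, the assignment $Y:=g(Z)$ can be written as a terminating statement that changes only $Y$ and fresh scratch variables. This holds because register machines compute every recursive function~\cite{ss}, and a loop with a program counter simulates a register machine.

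\begin{proof}[Proof of Theorem~\ref{thm:coarset}]
Distinct vectors of length one are incomparable under $\le$, so inputs of length one give $\den{at}{\cdot}\preceq\den{vt}{\cdot}$.

Let $C\eqv{A}D$. As in Theorem~\ref{thm:coarse}, we may assume that $C$ and $D$ are sets of statements; let $X$ list their variables. Take $c\in C$ and $v\in\EVS$ not ending in $\dv$, and put $u=c(v)$. By symmetry and Lemma~\ref{lem:order}, it suffices to find $d\in D$ with $d(v)\le u$.

If $u\in\State^*$, then Theorem~\ref{thm:coarse} supplies $d$ with $d(v)=u$, because $\den{a}{\cdot}\preceq\den{at}{\cdot}\preceq\den{A}{\cdot}$.

Suppose that $u$ is unfinished. For each position $j\ge1$ of $u$, put $\mathit{load}(j)=v_j[X]$, and put $\mathit{next}(j,a)=j+1$ if $u_j\ne\dv$ and $a=u_j[X]$. Let all other values of both functions be zero. These functions are computable: either $u$ is finite, or $v$ is computable and each $u_j[X]$ is found by a terminating run of $c$. With $j$ a fresh variable, define the context
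\[
T\ =\ j:=1;\ \while{0<j}{\bigl(X:=\mathit{load}(j);\ \Box;\ j:=\mathit{next}(j,X)\bigr)}.
\]
For $s\in C\cup D$ and any initial state, $T[s]$ runs $s$ on $v_1[X],v_2[X],\dots$ in turn. It exits exactly when a run of $s$ terminates and fails to match the corresponding entry of $u$. It never passes the end of $u$, because $u$ is unfinished. Hence $T[s]$ diverges if and only if $s$ matches $u$ forever or matches it until $s$ diverges, that is, if and only if $s(v)\le u$.

In particular, $T[c]$ diverges. Lemma~\ref{lem:subst}(ii) gives $T[C]\eqv{A}T[D]$, and hence $T[C]\eqv{at}T[D]$. So $T[d]$ diverges for some $d\in D$, and $d(v)\le u$.
\end{proof}

\section{Agreement with the Original Conventions}\label{app:conv}

The proofs above do not depend on this appendix. It checks that our statements cover those of~\cite{knrd}.

\paragraph{Variable Sets.}
In~\cite{knrd}, every denotation is implicitly paired with the set $\mathit{vars}(C)$ of variables that occur in $C$. Our theorems imply the paired versions. For coarseness, apply them to the paired semantics $\den{A}{\cdot}$, which determines $\mathit{vars}$ by assumption. For compositionality, the variables of a union are those of its parts. The set $\alpha(C_1,\dots,C_n)$ has no variables if some $C_i$ is empty, and otherwise has those of the $C_i$ together with any variable named by $\alpha$. Whether $C_i$ is empty can be read from its outputs on the empty vector.

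With this pairing, it does not matter whether the empty vector is admitted. That vector reveals only whether a set is empty. A set of statements is empty exactly when it has no variables, and a set of expressions is empty exactly when it has no output on a single state.

\paragraph{Assignment Targets.}
We treat $x:=\Box$ as a unary constructor for each $x$. If a grammar generates the target by a nonterminal, the production is a finite union of such assignments. Regarded as a set of expressions, the set of targets is determined by its outputs on a state where all variables have distinct values. So this presentation is covered as well.

\paragraph{The Class of Sets.}
Kim et al.\ define granularity on all sets with finitely many variables, require compositionality on inductively defined sets, and prove coarseness for inductively defined sets. As noted in \S\ref{sec:sem}, our proofs work for either class, provided the same class is used for both notions.

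That proviso cannot be dropped. Let $\den{A}{C}$ be $\den{v}{C}$ when $C$ is inductively defined, and $\den{a}{C}$ otherwise. This semantics is compositional on inductively defined sets and determines $\den{a}{\cdot}$ on all sets. For $m=0,1$, let $B_m$ consist of the guard $x==m$ under $k^2$ negations, for all $k\ge0$. Neither set is regular, and both yield both truth values on every state, so $B_0\eqv{A}B_1$. But on the inputs $x=1$ and $x=2$, every guard in $B_0$ gives equal values and no guard in $B_1$ does. Hence $B_0\not\eqv{v}B_1$.

\end{document}
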